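\documentclass[onecolumn,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\newcommand{\E}{\mathbf{E}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A short proof of the optimal output feedback design for a class of minimum-phase systems with quasi-colored multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li, Lu and Su on mean-square optimal output feedback under quasi-colored control-dependent noise. The plant has a scalar control and a scalar disturbance. Its measurement has linearly independent leading Markov parameters and no zero outside the unit circle. The noise is a random finite impulse response system whose responses to different instants are independent. The infimum of one scalar ratio, used as the control weight in an ordinary Riccati equation, yields the existence criterion for the mean-square stabilizing solution of the modified algebraic Riccati equation (MARE). Given that solution, one completion of squares yields the optimal cost. An observer-based controller attains it if neither the plant nor the noise spectrum has a zero on the unit circle. No result on stochastic Riccati equations or optimal filtering is used. The printed statement needs some corrections, among them an extra term in the observer gain when there are more than two measurements, and each is justified by a counterexample.
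\end{abstract}

\section{Introduction}

Multiplicative noise is a common model for an unreliable link in a feedback loop \cite{Elia}. Packet loss gives a memoryless random gain. A random delay spreads one control value over several instants and gives a noise with memory.

For memoryless noise, stability is decided by the mean-square small gain theorem \cite{WB,LS}, of which \cite{BF} gives an input-output proof. Optimal design leads to an MARE. The existence of its mean-square stabilizing solution was characterized in \cite{SCFQ}, and by means of cone-invariant operators in \cite{ZQ}. For noise with a random finite impulse response, stability and stabilizability are studied in \cite{SLL,LLS24}. The optimal output feedback problem for minimum-phase left-invertible plants was solved by Li, Lu and Su \cite[Theorem~1]{LLS}, and theirs is the only proof we know. It converts the cost into a spectral radius, scales that radius, and obtains an $\mathcal H_2$ problem with four parameters and two Riccati equations. The singular filtering equation is solved explicitly, and the outcome is matched with a state feedback problem for a second plant with white noise. Existence and optimality of the MARE solution are then imported from \cite{SCFQ}.

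In this work all of these reductions are avoided. The cost has the form
\[
a_1+b_1\,\frac{a_2}{1-b_2},
\]
where $a_i$ and $b_i$ are the output and control energies of two deterministic impulse responses. Let $t$ be the infimum of $a_2/(1-b_2)$ over the mean-square stabilizing controllers. The ordinary linear quadratic regulator with control weight $t$ minimizes both sums $a_i+tb_i$. The choice of $t$ makes the second minimum equal to $t$, and this equality is the MARE. The first minimum is the optimal cost. Besides elementary linear system theory and scalar spectral factorization, we quote only the textbook existence theorem for the deterministic Riccati equation.

The plant class is that of \cite{LLS}: scalar inputs, no zero outside the unit circle, and a rank condition. Read literally, however, the theorem printed there has exceptions. We require the noise responses to be independent, and we define stability so that it also tests a loop that the disturbance does not excite. We add to the existence criterion that the control affects the controlled output. We assert that the optimum is attained when there is no zero on the unit circle, and we correct the observer gain for more than two measurements. The statement is false without any one of these five changes.

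Several ingredients are known. The cost formula is from \cite[Lemma~2]{LLS}, and we reprove it by the monotone variance argument of \cite{BF}. The weight $t$ corresponds to the scaling $\gamma^2$ of \cite{LLS}, where it is also observed that one gain minimizes both weighted sums. Replacing a ratio by a weighted sum is Dinkelbach's device \cite{Dink}. The observer argument belongs to the theory of unknown-input observers \cite{KVR} and loop transfer recovery \cite{Mac}. Our contribution is the direct route from the cost formula to both parts of the theorem.

Section~\ref{S2} sets up the problem, and Section~\ref{S3} proves the theorem. Section~\ref{S4} treats networked control systems (NCSs) with random delays, Section~\ref{S5} contains the counterexamples, and Section~\ref{S6} concludes. Two lemmas are proved in the appendices.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_2$ the $\mathcal H_2$ or $\ell_2$ norm, $\E$ the expectation, and $^\dagger$ the Moore--Penrose inverse. A square matrix is called stable if its spectral radius is less than one.

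\section{Problem formulation}\label{S2}

The plant is
\begin{equation}\label{plant}
\begin{aligned}
x(k+1)&=Ax(k)+B_1w(k)+B_2u_d(k),\\
z(k)&=C_1x(k)+Du_d(k),\qquad y(k)=C_2x(k),
\end{aligned}
\end{equation}
with $w$ and $u_d$ scalar. Its transfer function from $u_d$ to $z$ is denoted by $P_z$. A proper, finite-dimensional, linear time-invariant controller produces $u=Ky$, and the plant receives
\[
u_d(k)=\sum_{i=0}^{\bar\tau}\omega(k,k-i)\,u(k-i).
\]
All systems start from rest at $k=0$.

\begin{assum}\label{A1}
The vectors $\omega_l=(\omega(l,l),\dots,\omega(l+\bar\tau,l))$, $l\ge0$, are independent, with a common mean $(\mu_0,\dots,\mu_{\bar\tau})$ and a common covariance matrix $[\beta_{ij}]\neq0$. The disturbance $w$ is independent of them and is i.i.d.\ with zero mean and unit variance.
\end{assum}

\subsection{Mean-square stability}

Put $H(z)=\sum_i\mu_iz^{-i}$ and $S(z)=\sum_{i,j}\beta_{ij}z^{i-j}$. Since $S$ is nonnegative on the unit circle and not identically zero, $S(z)=\Phi(z)\Phi(z^{-1})$ for a real polynomial $\Phi$ in $z^{-1}$ with $\Phi(\infty)>0$ and no zero in $|z|>1$. Fix a realization
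\[
[\,H\ \ \Phi\,]=\hat C(zI-\hat A)^{-1}[\,\hat B_1\ \ \hat B_2\,]+[\,\hat D_1\ \ \hat D_2\,]
\]
with $\hat A$ nilpotent.

Write $u_d=Hu+d$. Regarding $d$ as an external input gives the \emph{nominal loop}, with transfer functions $G_{zw},G_{uw},G_{zd},G_{ud}$. Let $\K_0$ be the set of controllers that stabilize it internally.

\begin{defn}\label{D1}
A controller $K\in\K_0$ is mean-square stabilizing if $u$ and $d$ have bounded variances when an independent test noise, distributed like $w$, is added to the controller output. The set of these controllers is $\K$. The plant is mean-square stabilizable if $\K\neq\emptyset$.
\end{defn}

\begin{rem}\label{R1}
In \cite{LLS} the $\omega_l$ are only said to be uncorrelated, but Appendix~A there factors expectations as if they were independent. The definition of stability in \cite{LLS} has no test noise. The proof of Lemma~\ref{L1} shows that this matters only if $G_{uw}=0$, in which case $u\equiv0$. With these two conventions the stability criterion used throughout \cite{LLS} is valid.
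\end{rem}

\begin{assum}\label{A2}
$(A,B_2)$ is stabilizable and $(A,C_2)$ is detectable.
\end{assum}

For $i=1,2$, let $r_i\ge1$ be the least integer with $C_2A^{r_i-1}B_i\ne0$. Put $\Psi=[\,A^{r_1-1}B_1\ \ A^{r_2-1}B_2\,]$ and $G_y=C_2(zI-A)^{-1}[\,B_1\ \ B_2\,]$.

\begin{assum}\label{A3}
$G_y$ has no zero in $|z|>1$, and $C_2\Psi$ has rank two.
\end{assum}

As the realization is stabilizable and detectable, a point $\lambda$ with $|\lambda|\ge1$ is a zero of $G_y$ exactly when
\begin{equation}\label{zero}
(\lambda I-A)x=B_1c_1+B_2c_2,\qquad C_2x=0
\end{equation}
has a nonzero solution $(x,c_1,c_2)$. We speak of the \emph{strictly minimum-phase case} if, in addition, neither $G_y$ nor $\Phi$ has a zero on the unit circle.

\subsection{$\mathcal H_2$ optimal control problem}

The problem is to minimize over $\K$ the average power
\[
J(K)=\lim_{n\to\infty}\frac1{n+1}\sum_{k=0}^n\E|z(k)|^2,
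\]
computed without the test noise. For $K\in\K_0$ define
\[
a_1=\|G_{zw}\|_2^2,\quad b_1=\|G_{uw}\|_2^2,\quad
a_2=\|G_{zd}\Phi\|_2^2,\quad b_2=\|G_{ud}\Phi\|_2^2 .
\]

\begin{lem}\label{L1}
Under Assumption~\ref{A1}, a controller $K\in\K_0$ lies in $\K$ if and only if $b_2<1$. In that case
\[
J(K)=a_1+b_1\,\frac{a_2}{1-b_2}.
\]
\end{lem}

The proof is in Appendix~\ref{AppA}.

\section{Mean-square $\mathcal H_2$ optimal control}\label{S3}

Setting $w=v_1$ and $u_d=Hu+\Phi v_2$ in \eqref{plant} gives the deterministic system
\begin{equation}\label{aux}
\begin{aligned}
\bar x(k+1)&=\bar A\bar x(k)+\bar B_1v_1(k)+\bar B_2v_2(k)+\tilde B_2u(k),\\
z(k)&=\bar C_1\bar x(k)+\bar D_1v_1(k)+\bar D_2v_2(k)+\bar Du(k),\qquad y(k)=\bar C_2\bar x(k),
\end{aligned}
\end{equation}
where
\begin{gather*}
\bar A=\begin{bmatrix}A&B_2\hat C\\0&\hat A\end{bmatrix},\quad
\bar B_1=\begin{bmatrix}B_1\\0\end{bmatrix},\quad
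\bar B_2=\begin{bmatrix}B_2\hat D_2\\\hat B_2\end{bmatrix},\quad
\tilde B_2=\begin{bmatrix}B_2\hat D_1\\\hat B_1\end{bmatrix},\\
\bar C_1=[\,C_1\ \ D\hat C\,],\quad \bar C_2=[\,C_2\ \ 0\,],\quad
\bar D_1=0,\quad \bar D_2=D\hat D_2,\quad \bar D=D\hat D_1 .
\end{gather*}
Put $\psi_i=\bar A^{r_i-1}\bar B_i$ and $\bar\Psi=[\,\psi_1\ \ \psi_2\,]$. The transfer function from $(v_1,v_2)$ to $y$ is $G_y\operatorname{diag}\{1,\Phi\}$. Hence $\bar C_2\bar A^j\bar B_i=0$ for $j\le r_i-2$, and $\bar C_2\bar\Psi=C_2\Psi\operatorname{diag}\{1,\hat D_2\}$ has rank two. Since $\hat A$ is nilpotent, $(\bar A,\bar C_i)$ and $(A,C_i)$ have the same nonzero unobservable poles.

Apply a unit impulse at $v_i$, the other input $v_{3-i}$ being zero. An \emph{$i$-response} is any resulting square-summable trajectory of \eqref{aux} with $u(k)=0$ for $k<r_i$. All $i$-responses agree before time $r_i$ and have $\bar x(r_i)=\psi_i$. Two kinds will be compared.
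\begin{itemize}
\item Each $K\in\K_0$ produces an $i$-response, because $y$ stays zero before time $r_i$. Its energies are $\|z\|_2^2=a_i$ and $\|u\|_2^2=b_i$.
\item Each gain $F$ with $A_F=\bar A+\tilde B_2F$ stable produces an $i$-response by the rule $u(k)=F\bar x(k)$, $k\ge r_i$. Its energies are denoted by $a_i(F)$ and $b_i(F)$.
\end{itemize}

For a real weight $t$, consider the Riccati equation for a symmetric matrix $X$,
\begin{equation}\label{dare}
X=\bar A^TX\bar A+\bar C_1^T\bar C_1-F^TRF,
\end{equation}
in which
\begin{equation}\label{gain}
R=t+\bar D^T\bar D+\tilde B_2^TX\tilde B_2\ne0,\qquad
F=-R^{-1}(\tilde B_2^TX\bar A+\bar D^T\bar C_1).
\end{equation}
Define
\[
V_i(X)=|\bar D_i|^2+\sum_{j=0}^{r_i-2}|\bar C_1\bar A^j\bar B_i|^2+\psi_i^TX\psi_i,\qquad i=1,2.
\]
These are the functions $\phi_0,\phi_1$ of \cite{LLS}. The \emph{MARE} \cite[(28)]{LLS} is \eqref{dare}--\eqref{gain} with
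\[
t=V_2(X).
\]
A solution is \emph{mean-square stabilizing} if $A_F$ is stable and
\[
b_2(F)=\|F(zI-A_F)^{-1}\psi_2\|_2^2<1 .
\]
This is the small gain form \cite{WB,LS} of the mean-square stability of $\xi(k+1)=(A_F+\bar\Delta(k)\psi_2F)\xi(k)$, where $\bar\Delta$ is i.i.d.\ with zero mean and unit variance. It is also what Appendix~\ref{AppA} gives for that loop.

\begin{lem}\label{L2}
Let $X$ solve \eqref{dare} with weight $t$, and let $i\in\{1,2\}$.
\begin{enumerate}[i)]
\item If $R>0$, then $a_i+tb_i\ge V_i(X)$ for every $K\in\K_0$.
\item If $A_F$ is stable, then $a_i(F)+tb_i(F)=V_i(X)$.
\end{enumerate}
\end{lem}

\begin{proof}
For any $\xi,u$ and $\xi^+=\bar A\xi+\tilde B_2u$, equations \eqref{dare}--\eqref{gain} give
\begin{equation}\label{square}
|\bar C_1\xi+\bar Du|^2+tu^2=\xi^TX\xi-(\xi^+)^TX\xi^++R(u-F\xi)^2 .
\end{equation}
Sum this over $k\ge r_i$ along an $i$-response, and add the output energy before time $r_i$. The result is
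\begin{equation}\label{sum}
\|z\|_2^2+t\|u\|_2^2=V_i(X)+R\sum_{k\ge r_i}\big(u(k)-F\bar x(k)\big)^2,
\end{equation}
which contains both claims.
\end{proof}

The next lemma is the existence theorem for the deterministic regulator, applied to the output $(\bar C_1\xi+\bar Du,\ \sqrt t\,u)$.

\begin{lem}[see {\cite[Chapter~21]{ZDG}}]\label{L3}
Let $t>0$. If $(\bar A,\tilde B_2)$ is stabilizable and $(\bar A,\bar C_1)$ has no unobservable pole on the unit circle, then \eqref{dare} has a solution $X\ge0$ with $A_F$ stable.
\end{lem}

To recover the responses of a gain $F$ from the measurement, put $W=(\bar C_2\bar\Psi)^\dagger$ and consider the controller
\begin{equation}\label{K}
K_F=\left[\begin{array}{c|c}
\bar A+\tilde B_2F+L\bar C_2-\tilde B_2L_0\bar C_2&\tilde B_2L_0-L\\\hline
F-L_0\bar C_2&L_0\end{array}\right]
\end{equation}
with
\begin{equation}\label{L}
L_0=F\bar\Psi W,\qquad L=-\bar A\bar\Psi W+N(I-\bar C_2\bar\Psi W),
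\end{equation}
where $N$ is a free matrix. The controller of \cite{LLS} has $N=0$. If $y$ has two components, the term containing $N$ vanishes.

\begin{lem}\label{L4}
Let Assumptions~\ref{A1}--\ref{A3} hold, and let $F$ be any gain with $A_F$ stable.
\begin{enumerate}[i)]
\item If $K_F\in\K_0$, its four energies are $a_i(F),b_i(F)$, $i=1,2$.
\item In the strictly minimum-phase case some $N$ makes $\bar A+L\bar C_2$ stable, and every such $N$ gives $K_F\in\K_0$.
\item In all cases there is a sequence in $\K_0$ whose four energies converge to $a_i(F),b_i(F)$, $i=1,2$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{AppB}. We can now prove the main theorem.

\begin{thm}\label{T}
Let Assumptions~\ref{A1}--\ref{A3} hold, with mean-square stability as in Definition~\ref{D1}.
\begin{enumerate}[i)]
\item A mean-square stabilizing solution of the MARE exists if and only if the plant is mean-square stabilizable, $(A,C_1)$ has no unobservable pole on the unit circle, and $P_z\ne0$.
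\item Let $X\ge0$ be such a solution, with gain $F$ and upper-left block $X_{11}$ of the size of $A$. Then
\[
\inf_{K\in\K}J(K)=V_1(X)=(A^{r_1-1}B_1)^TX_{11}A^{r_1-1}B_1+\sum_{j=0}^{r_1-2}|C_1A^jB_1|^2 .
\]
Whenever the controller \eqref{K}--\eqref{L} lies in $\K_0$, it lies in $\K$ and is optimal. In the strictly minimum-phase case this happens for a suitable $N$, and for $N=0$ if $y$ has two components.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Sufficiency in i).} In any $2$-response, $z$ is the output of $P_z$ for an input whose value at $k=0$ is $\hat D_2$. So if $m$ is the first nonzero term of the impulse response of $P_z$, then $\|z\|_2^2\ge|m|^2\hat D_2^2>0$. Consequently
\[
t=\inf_{K\in\K}\frac{a_2}{1-b_2}
\]
is finite and positive. The pair $(\bar A,\tilde B_2)$ is stabilizable because $\K_0\ne\emptyset$. Let $X$ and $F$ be given by Lemma~\ref{L3} for this $t$. Then $R\ge t>0$, and Lemmas~\ref{L2} and~\ref{L4}.iii) give
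\[
V_2(X)-t=\inf_{K\in\K_0}\big[\,a_2-t(1-b_2)\,\big].
\]
The bracket is nonnegative if $b_2\ge1$. If $b_2<1$, it lies between $0$ and $a_2/(1-b_2)-t$, which can be made arbitrarily small. Hence $V_2(X)=t$, that is, $X$ solves the MARE. Lemma~\ref{L2}.ii) now reads $t(1-b_2(F))=a_2(F)>0$, so $b_2(F)<1$.

\emph{Necessity in i).} Let $X$ be a mean-square stabilizing solution and $t=V_2(X)$. By Lemma~\ref{L4}.iii) some $K\in\K_0$ has $b_2<1$, so $\K\neq\emptyset$.

If $\bar A\xi=\lambda\xi$ and $\bar C_1\xi=0$ with $|\lambda|=1$, then \eqref{dare} gives $R|F\xi|^2=0$. Thus $A_F\xi=\lambda\xi$, and $\xi=0$.

Finally, suppose $P_z=0$. Then $a_2(F)=0$, so $t=tb_2(F)$ and $t=0$. Start \eqref{aux} from rest with $v_1=v_2=0$, $u(0)=1$, and $u=F\bar x$ afterwards. Then $z\equiv0$, and summing \eqref{square} gives $R=0$, contrary to \eqref{gain}.

\emph{Part ii).} Here $t=V_2(X)\ge0$ and $R>0$. For $K\in\K$, Lemma~\ref{L2} with $i=2$ gives $a_2/(1-b_2)\ge t$. Lemma~\ref{L1} and Lemma~\ref{L2} with $i=1$ then give
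\begin{equation}\label{chain}
J(K)=a_1+b_1\frac{a_2}{1-b_2}\ \ge\ a_1+tb_1\ \ge\ V_1(X).
\end{equation}
For the energies $a_i(F),b_i(F)$ both inequalities are equalities, and $b_2(F)<1$. So Lemma~\ref{L4}.iii) shows that the infimum is $V_1(X)$, and Lemma~\ref{L4}.i)--ii) gives the claims about $K_F$. The explicit form of $V_1(X)$ follows from $\bar A^j\bar B_1=\left[\begin{smallmatrix}A^jB_1\\0\end{smallmatrix}\right]$.
\end{proof}

\begin{rem}\label{R2}
Beyond the conventions of Remark~\ref{R1}, Theorem~\ref{T} corrects \cite[Theorem~1]{LLS} in three places: the condition $P_z\neq0$, the treatment of zeros on the unit circle, and the term $N$. These corrections lose no valid case. Part i) is an equivalence, and part ii) covers the printed controller whenever it stabilizes the nominal loop. The hypothesis of \cite{LLS} that $H$ does not vanish at unstable poles is not needed.
\end{rem}

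\section{Application to NCSs}\label{S4}

Suppose that $u(l)$ arrives after an i.i.d.\ delay $\tau_l\le\bar\tau$, independent of $w$, and that the receiver gives weight $\alpha_i$ to data delayed by $i$ steps \cite{SLL,LLS}. Then $\omega(l+i,l)$ equals $\alpha_i$ if $\tau_l=i$ and is zero otherwise. Assumption~\ref{A1} holds unless $\omega_l$ is deterministic.

For $|z|=1$, $S(z)$ is the variance of $\alpha_{\tau_l}z^{-\tau_l}$. Thus $\Phi$ has no zero on the unit circle if two delays of positive probability have weights of different moduli. If all weights are equal, however, then $\Phi(1)=0$. Zeros on the unit circle therefore occur for a natural receiver. Under Assumptions~\ref{A2} and~\ref{A3}, the existence criterion and the cost formula of Theorem~\ref{T} still apply to it.

\section{Numerical examples}\label{S5}

Let $s=\ell^Tx$ with $\ell=(1,-1,2)^T$, and consider
\[
x_1(k+1)=w(k),\quad x_2(k+1)=u_d(k),\quad x_3(k+1)=s(k),\quad z=u_d,\quad y=x .
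\]
The noise is memoryless with mean $1$ and variance $\sigma^2$. Here $r_1=r_2=1$ and $s(k+1)=2s(k)+w(k)-u_d(k)$. Every $i$-response has $\sum_{k\ge1}2^{-k}u(k)=s(1)$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
b_1\ge3,\qquad b_2\ge3\sigma^2 .
\end{equation}
Take $\sigma^2=1/4$. The MARE is solved by $X=15\,\ell\ell^T$, with $t=4$, $R=20$, $F=\frac32\ell^T$ and $b_2(F)=\frac34$. The optimal cost is $15$.

Each of the following variants satisfies the assumptions printed in \cite{LLS}.
\begin{enumerate}[i)]
\item \emph{Three measurements.} Let $y=(x_1,\,x_2+x_3,\,x_3)$, so that $G_y$ has no zeros. For $N=0$ the controller is $u=\frac{3z}{2(z-3)}(y_1-y_2)$. Since $y_1-y_2=(z-3)x_3$, the loop has an unstable mode at $3$. The choice $N=-AC_2^{-1}$ gives $\bar A+L\bar C_2=0$ and is optimal.

\item \emph{A zero on the unit circle.} Let $y=(x_1,\,x_2-x_3)$, so that the only zero of $G_y$ is $1$. By \eqref{sum}, \eqref{chain} and $b_1>0$, an optimal controller must reproduce both responses of $F$. As $G_y$ is invertible, this forces $u=\frac{3z}{2(z-1)}(y_1-y_2)$. Since $y_1-y_2=(z-1)x_3$, the loop then has a mode at $1$. The infimum $15$ is not attained.

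\item \emph{$P_z=0$.} Replace the controlled output by $z=0$. The plant is still mean-square stabilizable and has no pole on the unit circle. By Theorem~\ref{T}, the MARE has no mean-square stabilizing solution.

\item \emph{Uncorrelated but dependent noise.} Let $\omega(k,k)=1+\theta\epsilon_k$, where the $\epsilon_k$ are independent fair signs and $\theta\in\{0,1\}$ is drawn once, independently, with $\Pr\{\theta=1\}=1/4$. The MARE is unchanged. Given $\theta=1$, the noise is i.i.d.\ with variance $1$. By \eqref{cs} and Appendix~\ref{AppA}, no $K\in\K_0$ keeps the variance of $u$ bounded.

\item \emph{No test noise.} Let $\ell=(0,-1,2)^T$ and $\sigma=1$. The controller $u=\frac32s$ lies in $\K_0$, and without a test noise it gives $u\equiv d\equiv0$. Yet $b_2(F)\ge3$ for every stabilizing gain, so the MARE has no mean-square stabilizing solution.
\end{enumerate}

\section{Conclusion}\label{S6}

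For the class of systems considered, the mean-square stabilizing solution of the MARE solves an ordinary Riccati equation whose control weight is $\inf_{\K}a_2/(1-b_2)$. This observation and one completion of squares prove the theorem of Li, Lu and Su, in the corrected form of Theorem~\ref{T}, without stochastic Riccati theory. The argument relies on the control being scalar, since several noisy channels would each need their own weight.

\appendix

\section{Proof of Lemma~\ref{L1}}\label{AppA}

Let $s$ stand for $u$, $z$ or $d$. Let $g_s$ be the impulse response of $G_{sd}$, where $G_{dd}=1$. Let $s_0$ be the nominal response to $w$ and, if present, to the test noise. By linearity,
\[
s(k)=s_0(k)+\sum_{l=0}^ku(l)\,\eta_s(k,l),\qquad
\eta_s(k,l)=\sum_{i=0}^{\bar\tau}g_s(k-l-i)\big(\omega(l+i,l)-\mu_i\big).
\]
The factor $\eta_s(k,l)$ has zero mean and depends only on $\omega_l$. Since $g_u(0)=0$, induction shows that $u(l)$ has finite variance and depends only on the external noises and $\omega_0,\dots,\omega_{l-1}$. The terms of $s(k)$ are therefore centered and pairwise orthogonal. With $p(k)=\E u(k)^2$ we get
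\begin{equation}\label{renew}
\E|s(k)|^2=\E|s_0(k)|^2+\sum_{n=0}^kc_s(n)\,p(k-n),
\end{equation}
where $c_s(n)=\E|\eta_s(l+n,l)|^2$ does not depend on $l$. By Parseval's identity, $\sum_nc_s(n)$ is the mean of $|G_{sd}|^2S$ over the unit circle, which is $\|G_{sd}\Phi\|_2^2$.

The sequence $\E u_0(k)^2$ is nondecreasing with a finite limit $b$. Without the test noise $b=b_1$, and with it $b\ge1$. Since $c_u(0)=0$, induction in \eqref{renew} shows that $p$ is nondecreasing, and hence $p(k)\le b+b_2p(k)$.

If $b_2<1$, then $p$ is bounded, and by \eqref{renew} so is the variance of $d$. Conversely, if $p$ is bounded, its limit satisfies $p_\infty=b+b_2p_\infty$, which forces $b_2<1$ when $b>0$. Finally, if $b_2<1$ and there is no test noise, then $p_\infty=b_1/(1-b_2)$, and \eqref{renew} gives $\E|z(k)|^2\to a_1+a_2p_\infty$. \qed

\section{Proof of Lemma~\ref{L4}}\label{AppB}

i) The controller \eqref{K} is the observer
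\begin{equation}\label{obs}
\hat x(k+1)=\bar A\hat x(k)+\tilde B_2u(k)-L\big(y(k)-\bar C_2\hat x(k)\big)
\end{equation}
together with $u=F\hat x+L_0(y-\bar C_2\hat x)$. Put $e=\bar x-\hat x$ and $\Pi=I-\bar\Psi W\bar C_2$, so that $\Pi\bar\Psi=0$. After the impulse,
\begin{equation}\label{err}
e(k+1)=(\bar A+L\bar C_2)e(k)=(\bar A+N\bar C_2)\Pi e(k),\qquad u=F\bar x-F\Pi e .
\end{equation}
For an impulse at $v_i$ we have $\hat x(r_i)=0$, hence $e(r_i)=\psi_i$ and $\Pi e(r_i)=0$. By \eqref{err}, $u(k)=F\bar x(k)$ for all $k\ge r_i$.

\medskip
ii) We first show that if $|\lambda|\ge1$ and $\lambda$ is a zero of neither $G_y$ nor $\Phi$, then
\begin{equation}\label{rank}
(\lambda I-\bar A)v=\bar\Psi c,\quad \bar C_2v=0\qquad\Longrightarrow\qquad v=0,\quad c=0 .
\end{equation}
Indeed, $\psi_i=\lambda^{r_i-1}\bar B_i-(\lambda I-\bar A)h_i$, where $h_i=\sum_{j=0}^{r_i-2}\lambda^{r_i-2-j}\bar A^j\bar B_i$ lies in $\ker\bar C_2$. Put $c_i'=\lambda^{r_i-1}c_i$, and split $v+c_1h_1+c_2h_2$ into blocks $\xi_1,\xi_2$. The equations in \eqref{rank} become
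\[
\xi_2=(\lambda I-\hat A)^{-1}\hat B_2c_2',\qquad
(\lambda I-A)\xi_1=B_1c_1'+B_2\Phi(\lambda)c_2',\qquad C_2\xi_1=0 .
\]
By \eqref{zero} they have only the zero solution, which proves \eqref{rank}.

Now let $\bar A\Pi\xi=\lambda\xi$ and $\bar C_2\Pi\xi=0$ with $|\lambda|\ge1$. Then $v=\Pi\xi$ and $c=-\lambda W\bar C_2\xi$ satisfy the equations in \eqref{rank}, so $\xi=v-\lambda^{-1}\bar\Psi c=0$. Thus $(\bar A\Pi,\bar C_2\Pi)$ is detectable, and some $N$ makes $\bar A+L\bar C_2=\bar A\Pi+N\bar C_2\Pi$ stable. In the coordinates $(\bar x,e)$ the loop is block triangular with diagonal blocks $A_F$ and $\bar A+L\bar C_2$, so $K_F\in\K_0$.

\medskip
iii) This part goes beyond i) and ii) only when there are zeros on the unit circle. By detectability, choose any $L$ with $A_L=\bar A+L\bar C_2$ stable. Use \eqref{obs} with $u=F\hat x+Q(y-\bar C_2\hat x)$, where $Q$ is a stable proper filter. The loop is again block triangular, so this controller lies in $\K_0$.

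For an impulse at $v_i$, the controller is still at rest at time $r_i$, and $e(r_i+n)=A_L^n\psi_i$. In the variable $\zeta=z^{-1}$, the transform of the sequence $(u-F\bar x)(r_i+n)$, $n\ge0$, is therefore the $i$th entry of
\[
(Q\bar C_2-F)Y,\qquad Y(\zeta)=(I-\zeta A_L)^{-1}\bar\Psi .
\]
Since $A_F$ is stable, it suffices to make the $\mathcal H_2$ norm of this row tend to zero.

The matrix $\bar C_2Y(\zeta)$ has rank two for $|\zeta|<1$. At $\zeta=0$ it is $\bar C_2\bar\Psi$. For $\zeta\neq0$ and $\bar C_2Y(\zeta)c=0$, apply \eqref{rank} with $\lambda=1/\zeta$ and $v=\zeta Y(\zeta)c$.

Let $\chi=\det(I-\zeta A_L)$, and let $g$ be the greatest common divisor of the $2\times2$ minors of the polynomial matrix $\chi\bar C_2Y$. Then $g$ has no root in $|\zeta|<1$. By Cramer's rule and B\'ezout's identity, there is a real polynomial matrix $U$ with $U\chi\bar C_2Y=gI$. For $0<\rho<1$, the filter $Q=\chi FYU/g(\rho\zeta)$ is stable and proper, and
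\[
(Q\bar C_2-F)Y=\Big(\frac{g(\zeta)}{g(\rho\zeta)}-1\Big)FY .
\]
For $|\zeta|=1$, each root $\alpha$ of $g$ satisfies $|\alpha-\zeta|\le|\alpha-\rho\zeta|+1-\rho\le2|\alpha-\rho\zeta|$. So the quotient is bounded by $2^{\deg g}$, and it tends to $1$ almost everywhere as $\rho\uparrow1$. Dominated convergence completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{Elia} N.~Elia, Remote stabilization over fading channels, \emph{Systems Control Lett.} 54 (2005).
\bibitem{WB} J.~C.~Willems and G.~L.~Blankenship, Frequency domain stability criteria for stochastic systems, \emph{IEEE Trans. Automat. Control} 16 (1971).
\bibitem{LS} J.~Lu and R.~E.~Skelton, Mean-square small gain theorem for stochastic control: discrete-time case, \emph{IEEE Trans. Automat. Control} 47 (2002).
\bibitem{BF} B.~Bamieh and M.~Filo, An input-output approach to structured stochastic uncertainty, arXiv:1806.07473 (2018).
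\bibitem{SCFQ} W.~Su, J.~Chen, M.~Fu and T.~Qi, Control under stochastic multiplicative uncertainties: Part~II, optimal design for performance, \emph{IEEE Trans. Automat. Control} 62 (2017).
\bibitem{ZQ} J.~Zheng and L.~Qiu, Existence of a mean-square stabilizing solution to a modified algebraic Riccati equation, \emph{SIAM J. Control Optim.} 56 (2018).
\bibitem{SLL} W.~Su, J.~Li and J.~Lu, Mean-square input-output stability and stabilizability of a networked control system with random channel induced delays, arXiv:2108.12795 (2021).
\bibitem{LLS24} J.~Li, J.~Lu and W.~Su, Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback, arXiv:2402.04074 (2024).
\bibitem{LLS} J.~Li, J.~Lu and W.~Su, Optimal output feedback control of a class of linear systems with quasi-colored control-dependent multiplicative noise, arXiv:2109.01358 (2021).
\bibitem{Dink} W.~Dinkelbach, On nonlinear fractional programming, \emph{Management Sci.} 13 (1967).
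\bibitem{KVR} P.~Kudva, N.~Viswanadham and A.~Ramakrishna, Observers for linear systems with unknown inputs, \emph{IEEE Trans. Automat. Control} 25 (1980).
\bibitem{Mac} J.~M.~Maciejowski, Asymptotic recovery for discrete-time systems, \emph{IEEE Trans. Automat. Control} 30 (1985).
\bibitem{ZDG} K.~Zhou, J.~C.~Doyle and K.~Glover, \emph{Robust and Optimal Control}, Prentice Hall, 1996.
\end{thebibliography}

\end{document}
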